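# A One-Cover Proof that Gaussian Fuzzy Logic Controllers Approximate Continuous Functions on Compact Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Mendel proved that fuzzy logic controllers (FLCs) with Gaussian membership functions, product inference and centroid defuzzification uniformly approximate every continuous real function on a compact set $U\subset R^n$. This report proves their theorem from one open cover of $U\times U$ and the inequality $\ln s<s$. The Stone-Weierstrass Theorem is not needed. Neither are the steps of the usual direct proof: uniform continuity, a bound on the target function, a finite net, and separate estimates for near and far rules. The controller is a familiar one; the simplification lies in the proof that it works.

## 1 INTRODUCTION

Fuzzy logic control, which goes back to Mamdani and Assilian [5], builds a nonlinear map out of IF-THEN rules. In 1991, Wang and Mendel [13] showed that FLCs with Gaussian membership functions, product inference and centroid defuzzification are dense in the continuous functions on any compact subset of $R^n$. They checked that these controllers form an algebra which separates points and vanishes nowhere, and then applied the Stone-Weierstrass Theorem. Related results cover additive fuzzy systems [4], other membership functions and inference methods [3], normalized Gaussian networks [2], and mixtures of experts [7].

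The simplest earlier proof known to us is a direct argument which we regard as folklore. It puts a narrow Gaussian rule at each point of a fine net, treats the rules near the input by uniform continuity, and treats the others by exponential decay. A recent version for softmax weights appears in Shi and Liao [10, Lemma 3], and a related construction with nets and Voronoi cells appears in Okazaki and Yano [8].

This raises a question: "How much of that analysis does the theorem need?" We show that a single finite subcover is enough. It supplies the rules and their common width together, and one inequality then handles all rules alike.

Several ingredients are borrowed. The controller is the one designed in [13, Section 4], which is also the Nadaraya-Watson average [6,14] with a Gaussian kernel. Our cover modifies the inequality

$$|g(x)-g(y)|\le\epsilon+L\|x-y\|^2$$

that underlies Korovkin's theorem (see [1]); a derivation of such inequalities from an open cover can be found in [9]. The final averaging step is a crude form of the standard estimate for the gap between a softmax average and a maximum (see, e.g., [11,12]). What we add is the term $-L\|x-c\|^2$ on the right of Korovkin's inequality. With this term, the cover selects the centers $c$ itself, and the bound becomes the logarithm of a ratio of two rule weights. To our knowledge, this argument has not appeared before.

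Section 2 describes the controllers. Section 3 proves the theorem and compares the proof with the net argument. Section 4 uses the same cover when the centers are taken from a prescribed dense sequence. Section 5 summarizes the results.

## 2 SYSTEM DESCRIPTION OF THE GAUSSIAN CONTROLLER

Let $U\subset R^n$ be nonempty and compact, and let $\|\cdot\|$ be the Euclidean norm. An FLC has $K\ge1$ rules

$$\text{IF } x_1 \text{ is } A_1^j \text{ and } \cdots \text{ and } x_n \text{ is } A_n^j,\ \text{THEN } z \text{ is } B^j, \qquad j=1,\dots,K.$$

**Definition 1** [13]: $Y$ is the set of all functions on $U$ of the form

$$f(x)=\frac{\sum_{j=1}^K \bar z^j\prod_{i=1}^n\mu_{A_i^j}(x_i)}{\sum_{j=1}^K\prod_{i=1}^n\mu_{A_i^j}(x_i)},\qquad 
\mu_{A_i^j}(x_i)=a_i^j\exp\Big[-\frac12\Big(\frac{x_i-\bar x_i^j}{\sigma_i^j}\Big)^2\Big]. \tag{1}$$

Here $K\ge 1$, $0<a_i^j\le1$ and $\sigma_i^j>0$. The center $\bar x_i^j$ lies in the projection of $U$ on the $i$th axis, and $\bar z^j\in R$ is the center of $B^j$.

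Given $g:U\to R$, points $c_1,\dots,c_K\in U$ and $t>0$, choose

$$a_i^j=1,\qquad \sigma_i^j=(2t)^{-1/2},\qquad (\bar x_1^j,\dots,\bar x_n^j)=c_j,\qquad \bar z^j=g(c_j).$$

Then (1) becomes the following member of $Y$:

$$f(x)=\sum_{j=1}^K p_j(x)\,g(c_j),\qquad p_j(x)=\frac{e^{-t\|x-c_j\|^2}}{\sum_{l=1}^K e^{-t\|x-c_l\|^2}}. \tag{2}$$

The weights $p_j(x)$ are positive and add up to one.

## 3 ANALYSIS OF THE CONTROLLER

**THEOREM 1** (Wang and Mendel): Let $U\subset R^n$ be compact, let $g:U\to R$ be continuous, and let $\epsilon>0$. Then some $f\in Y$ satisfies $|g(x)-f(x)|<\epsilon$ for every $x\in U$.

**Proof:** For $c\in U$ and $L>0$, let $V(c,L)$ be the open set of pairs $(x,y)\in U\times U$ such that

$$|g(x)-g(y)|<\frac\epsilon2+L\big(\|x-y\|^2-\|x-c\|^2\big). \tag{3}$$

Each pair $(x,y)$ lies in $V(x,L)$ for large $L$, so finitely many of these sets cover the compact set $U\times U$. Let $c_1,\dots,c_K$ be their centers and $\Lambda$ their largest $L$. Define $f$ by (2) with $t=2K\Lambda/\epsilon$.

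Fix $x\in U$ and write $p_j=p_j(x)$. For each $j$, the pair $(x,c_j)$ lies in some $V(c_k,L)$ with $L\le\Lambda$. By (3) and (2),

$$|g(x)-g(c_j)|<\frac\epsilon2+\frac Lt\ln\frac{p_k}{p_j}<\frac\epsilon2+\frac{\epsilon}{2Kp_j}, \tag{4}$$

where the last step uses $\ln(p_k/p_j)<p_k/p_j\le1/p_j$. Multiplying by $p_j$ and summing over $j$ gives

$$|g(x)-f(x)|\le\sum_{j=1}^Kp_j\,|g(x)-g(c_j)|<\frac\epsilon2+K\cdot\frac{\epsilon}{2K}=\epsilon. \qquad\text{Q.E.D.}$$

We make three comments on this proof.

1) For comparison, here is the net argument in the shortest form we know.

   - (a) By uniform continuity, choose $\delta>0$ so that $|g(x)-g(y)|<\epsilon/2$ whenever $\|x-y\|<2\delta$.
   - (b) By total boundedness, choose $c_1,\dots,c_K\in U$ so that each $x\in U$ is within $\delta$ of one of them.
   - (c) By boundedness of $g$, choose $M$ with $|g|\le M$.
   - (d) By (b), the denominator in (2) is at least $e^{-t\delta^2}$.
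   - (e) Split the rules according to whether $\|x-c_j\|<2\delta$. The near rules contribute at most $\epsilon/2$ to the error, and the far rules at most $2MKe^{-3t\delta^2}$.
   - (f) Let $t\to\infty$.

   Steps (a)-(c) are three separate consequences of compactness. Our proof uses none of them and extracts one finite subcover instead. The single estimate (4) replaces steps (d)-(f). It needs no lower bound on the denominator, no classification of the rules and no passage to a limit. Both proofs are short, so the gain is mainly in the number of steps and prerequisites. The net argument remains the more convenient one for counting rules when a modulus of continuity is known.

2) The center $c_k$ in (4) may depend on both $x$ and $j$, and it need not be the center nearest to $x$. All we use about it is $p_k\le1$. This is why the centers never have to be shown to form a net.

3) The proof places no condition on $U$ beyond compactness. It also applies unchanged to the averages (2) on any compact metric space, with $g$ a continuous map into a normed space.

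## 4 DESIGN FROM A PRESCRIBED SEQUENCE OF SAMPLES

In Theorem 1, the centers depend on $g$ and $\epsilon$. The same cover shows that the centers and widths can be fixed in advance. The result below, which the net argument also yields, complements [13, Theorem 2], where the design (2) is shown to be accurate at the sample points.

**THEOREM 2:** Let $c_1,c_2,\dots$ be a dense sequence in the compact set $U\subset R^n$, and let $t_N>0$ satisfy $(\ln N)/t_N\to0$. For continuous $g:U\to R$, let $f_N$ be the controller (2) with centers $c_1,\dots,c_N$ and $t=t_N$. Then $f_N\to g$ uniformly on $U$.

**Proof:** Fix $\epsilon>0$. If $(x,y)\in V(x,L)$, then $(x,y)\in V(c_k,L)$ for every $c_k$ close enough to $x$, because (3) is strict and continuous in $c$. Hence the sets $V(c_k,L)$ cover $U\times U$. Take a finite subcover, with largest index $N_0$ and largest constant $\Lambda$.

Let $N\ge N_0$ and $x\in U$. The first inequality in (4), together with $p_k\le1$ and $\ln(1/p_j)\ge0$, gives

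$$|g(x)-g(c_j)|<\frac\epsilon2+\frac{\Lambda}{t_N}\ln\frac1{p_j},\qquad j=1,\dots,N.$$

Concavity of the logarithm gives $\sum_{j}p_j\ln(1/p_j)\le\ln N$. Therefore

$$|g(x)-f_N(x)|<\frac\epsilon2+\frac{\Lambda\ln N}{t_N}.$$

The right side does not depend on $x$, and it is less than $\epsilon$ for all large $N$. Q.E.D.

## 5 CONCLUSIONS

This report has: (1) proved the Wang-Mendel theorem, for every continuous real function on every compact subset of $R^n$, from one finite subcover and the inequality $\ln s<s$; (2) identified the steps of the usual direct proof that this makes unnecessary; and (3) shown that the same cover gives uniform convergence along any dense sequence of samples, provided that $(\ln N)/t_N\to0$.
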